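# Sharp limits of individual demand charges in price-based coordination of plug-in electric vehicle charging

Claude

*Autonomous unpublished manuscript*

## Abstract

A demand charge on the power drawn by each plug-in electric vehicle (PEV) is a common stand-in for pricing the shared distribution grid. This paper determines the worst-case cost of that substitution when all PEVs respond to the generation marginal cost. Each PEV is assumed to be connected over one contiguous interval and to load one feeder. Its demand charge may be tailored to it using full information, and need not be convex by itself, but it cannot vary with time. It is shown that such charges can match any charging plan, to arbitrary accuracy, in combined generation, battery and unmet-energy cost, while the quadratic losses on every feeder grow by a factor of at most $3+2\sqrt2$. No smaller constant holds for all horizons. Quadratic losses are the critical case. If feeder load is measured in the $l_\alpha$ norm with $\alpha>2$, its worst-case growth over $T$ periods is asymptotic to $\sqrt2\,T^{1/2-1/\alpha}$, which is $\sqrt{2T}$ for the peak. The proofs rest on a sharp maximal inequality for isotonic regressions.

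## 1. Introduction

Losses and overloads on a distribution feeder depend on the combined power of the PEVs that it supplies. They can be priced efficiently by giving each feeder its own time-varying price (Li, Wu, & Oren, 2014). Ma, Zou, Ran, Shi, and Hiskens (2016) take a simpler route. One system-wide price is broadcast, and each PEV also pays a demand charge on its own power. The resulting equilibrium is efficient for an objective that contains these charges in place of the actual feeder costs. This raises the question of how much is lost by the replacement, even when the charges are designed as well as possible.

Demand charges have been criticized because individual peaks need not coincide with shared peaks (LeBel & Weston, 2020). Simulations show that they reduce feeder peaks, but that a common energy price keeps vehicles synchronized (Panda, Li, & Tindemans, 2024; Perotti et al., 2026). These studies assess particular tariffs. The limits of the whole class do not appear to have been established.

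The closest worst-case results have no energy price. With a flat price and a fixed energy requirement, a strictly convex charge spreads consumption evenly over the connection interval. This is the Average Rate rule of Yao, Demers, and Shenker (1995), who showed that it minimizes the sum of $\alpha$th powers of load to within a factor $2^{\alpha-1}\alpha^\alpha$. Winschermann, Antoniadis, Gerards, Hoogsteen, and Hurink (2023) carried that bound over to PEVs. Even spreading ignores the price, though, so it gives no control over generation cost.

This paper allows an endogenous price, battery degradation and elastic energy demand, and requires that none of these costs be sacrificed in total. For contiguous connection intervals, disjoint feeders and vehicle-specific time-invariant charges, it finds the factor by which the $l_\alpha$ norm of feeder load may have to grow. For $1<\alpha\le2$ the best horizon-independent factor is identified exactly, and equals $1+\sqrt2$ at $\alpha=2$. For $\alpha>2$ the factor is unbounded, and is determined to within an additive constant.

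The main tool extends the sharp inequality of Grafakos and Montgomery-Smith (1997) for the uncentered Hardy–Littlewood maximal function. Averages over intervals are replaced by isotonic regressions along the price order. The constants, the integration of a level-set inequality and the power-law test function come from their work, and covers of overlap two are a classical device (see Grafakos & Kinnunen, 1998). The new step is a family of covers that is consistent across all price levels. Unlike the classical inequality, the extension fails for exponents below two.

Section 2 formulates the design problem, and Section 3 describes the outcomes that demand charges can produce. Section 4 derives the guarantees. Section 5 constructs matching worst cases and states the main theorem. Conclusions are drawn in Section 6. Table 1 collects the notation.

**Table 1.** Main symbols.

| Symbol | Meaning |
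|---|---|
| $\mathcal T_n$, $\Gamma_n$ | Connection interval and energy capacity of PEV $n$ |
| $J$ | System cost, excluding demand charges and feeder costs |
| $u^\gamma$ | Outcome under tariff $\gamma$ |
| $\ell_j(u)$ | Load profile of feeder $j$ |
| $\alpha$, $q$ | Conjugate exponents, $1/\alpha+1/q=1$ |
| $R_\alpha(T,\delta)$ | Worst-case growth of feeder load |
| $z^I$, $W$ | Ironed price on interval $I$, and its largest markup |

## 2. Formulation of demand charge design

### 2.1. Charging strategies and system cost

The model follows Ma et al. (2016). The horizon $\mathcal T$ consists of $T$ consecutive periods, and $\mathcal N$ is a finite population. The admissible set $\mathcal U_n$ of PEV $n$ contains the vectors $u_n\ge0$ that vanish outside $\mathcal T_n\subset\mathcal T$ and satisfy $\|u_n\|_1\le\Gamma_n$, where $\Gamma_n>0$. Let $\mathcal U=\prod_n\mathcal U_n$.

Given base demand $d\ge0$, total demand is $y_t(u)=d_t+\sum_nu_{nt}$ and the price is $p_t(u)=c'(y_t(u))$. The system cost is

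$$J(u)=\sum_{t}c(y_t(u))+\sum_nG_n(u_n),\qquad G_n(u_n)=\sum_{t\in\mathcal T_n}b_n(u_{nt})-h_n(\|u_n\|_1),\tag{1}$$

where $c$ is the generation cost, $b_n$ the battery degradation cost and $h_n$ the benefit of delivered energy. The standing assumptions are:

**(A1)** $c$ is increasing, strictly convex and continuously differentiable on $[0,\infty)$.

**(A2)** On $[0,\Gamma_n]$, $b_n$ is nondecreasing and convex, $h_n$ is concave, and both are continuously differentiable.

**(A3)** Each $\mathcal T_n$ is an interval, i.e. a set of consecutive periods.

### 2.2. Demand charge

A *tariff* $\gamma$ assigns to each PEV a strictly increasing, differentiable function $\gamma_n$ on $[0,\Gamma_n]$ such that $b_n+\gamma_n$ is strictly convex. These are the conditions of Ma et al. (2016), with the charge independent of time as in their examples. Time dependence is excluded because it would let the charge carry the feeder's congestion price. The *outcome* of the tariff is

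$$u^\gamma=\operatorname*{argmin}_{u\in\mathcal U}\Big\{J(u)+\sum_n\sum_{t\in\mathcal T_n}\gamma_n(u_{nt})\Big\}.\tag{2}$$

By the first-order conditions, each $u_n^\gamma$ is then the optimal response of PEV $n$ to the price $p(u^\gamma)$. The charges are transfers, so they are not counted when an outcome is assessed.

### 2.3. Feeder loading

The population is partitioned into groups $\mathcal N_j$, one for each feeder. With local base load $e_j\ge0$, feeder $j$ carries

$$\ell_j(u)=e_j+\sum_{n\in\mathcal N_j}u_n.\tag{3}$$

Resistive losses are proportional to $\|\ell_j\|_2^2$. Larger exponents emphasize overloads, and $\|\ell_j\|_\infty$ is the peak.

**Definition 2.1.** Let $1<\alpha\le\infty$ and $\delta\ge0$. Then $R_\alpha(T,\delta)$ is the infimum of all $R$ with the following property. For every system with $T$ periods, every benchmark $x\in\mathcal U$ and every $\varepsilon>0$, some tariff has an outcome $u$ with

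$$J(u)\le J(x)+\delta\sum_n\langle p(u),x_n\rangle+\varepsilon,\tag{4a}$$

$$\|\ell_j(u)\|_\alpha\le R\,\|\ell_j(x)\|_\alpha+\varepsilon\quad\text{for all }j.\tag{4b}$$

The main case is $R_\alpha(T)\triangleq R_\alpha(T,0)$.

The benchmark may, for example, be the optimum under feeder-specific prices. A positive $\delta$ allows $J$ to rise by that fraction of the benchmark's energy bill. A feeder with only base load shows that $R_\alpha(T,\delta)\ge1$.

## 3. Outcomes attainable with demand charges

Call $u\in\mathcal U$ *price-monotone* if, for all $n$ and $s,t\in\mathcal T_n$,

$$p_s(u)\le p_t(u)\ \Longrightarrow\ u_{ns}\ge u_{nt}.\tag{5}$$

**Lemma 3.1.** *Every outcome is price-monotone.*

**Proof.** If (5) fails, replace $u_{ns}$ and $u_{nt}$ by their mean. The energy bill at price $p(u)$ does not rise, the benefit is unchanged, and the sum of $b_n+\gamma_n$ strictly falls. This contradicts optimality of the response. ∎

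The converse needs a further condition, which keeps the marginal charge positive.

**Lemma 3.2.** *Let $u$ be price-monotone and $p=p(u)$. Suppose that each PEV has a number $A_n$ such that*

$$h_n(\omega)\le h_n(\|u_n\|_1)+A_n(\omega-\|u_n\|_1)\quad\text{for }0\le\omega\le\Gamma_n,\tag{6a}$$

$$b_n'(u_{nt})<A_n-p_t\quad\text{whenever }u_{nt}>0.\tag{6b}$$

*Then $u$ is a limit of outcomes.*

**Proof.** Fix $n$. Let $v_1<\dots<v_k$ be the positive values of $u_n$, put $v_0=0$, and define $\Lambda_i=\{A_n-p_t:t\in\mathcal T_n,\ u_{nt}=v_i\}$, with $\max\emptyset=-\infty$. By (5) and (6b),

$$\max\{\max\Lambda_{i-1},\,b_n'(v_i)\}<\min\Lambda_i,\qquad i=1,\dots,k.$$

On $(v_{i-1},v_i)$, choose $\phi_n$ strictly increasing with values strictly between these two bounds. On $(v_k,\infty)$, choose it bounded and strictly increasing with values above $\max\Lambda_k$ and $b_n'(\Gamma_n)$. Then $g_n(v)=\int_0^v\phi_n$ satisfies

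$$g_n(v)-g_n(u_{nt})>(A_n-p_t)(v-u_{nt})\quad\text{for }v\ne u_{nt},\ t\in\mathcal T_n.$$

Together with (6a) and convexity of $c$, this makes $u$ the unique minimizer of the objective in (2) when $b_n+\gamma_n$ is replaced by $g_n$.

For $\sigma>0$, the function $\phi_n^\sigma(v)=\sigma^{-1}\int_v^{v+\sigma}\phi_n$ is continuous, strictly increasing and larger than $b_n'(v)$. Hence $\gamma_n^\sigma(v)=\int_0^v(\phi_n^\sigma-b_n')$ defines a tariff. As $\sigma\to0$, $b_n+\gamma_n^\sigma$ converges uniformly to $b_n(0)+g_n$ on $[0,\Gamma_n]$. Since $\mathcal U$ is compact, the outcomes converge to $u$. ∎

## 4. Guarantees on feeder loading

Suppose a feeder's congestion were priced at $f\ge0$. A PEV facing $p+f$ would generally violate (5). Section 4.1 therefore replaces $p+f$ by a price that is ordered like $p$, and bounds the resulting markup. Section 4.2 converts that bound into a tariff.

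### 4.1. Ironed prices

For $p\in\mathbb R^{\mathcal T}$, $f\in\mathbb R_+^{\mathcal T}$ and an interval $I$, let $z^I(p,f)$ be the Euclidean projection of $(p_t+f_t)_{t\in I}$ onto the cone

$$\{z\in\mathbb R^I:\ p_s\le p_t\Rightarrow z_s\le z_t\}.$$

This is isotonic regression (Barlow, Bartholomew, Bremner, & Brunk, 1972), known in mechanism design as ironing (Myerson, 1981). The level sets of $z^I$ are called *blocks*. The following properties are standard.

**Lemma 4.1.** *If $z^I$ equals $a$ on a block $B$, then for every $\pi$,*

$$\sum_{t\in B,\ p_t\le\pi}(p_t+f_t-a)\ge0,\tag{7}$$

*with equality when the sum covers all of $B$. Moreover, $z^I_t\ge p_t$ for all $t\in I$.*

**Proof.** Slightly lowering $z^I$ on $\{t\in B:p_t\le\pi\}$, or raising it on $B$, keeps it in the cone. Optimality gives (7) and the equality. By subtraction, for $t\in B$ the value $a$ is at least the mean of $p+f$ over $\{s\in B:p_s\ge p_t\}$. That mean is at least $p_t$. ∎

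Define the largest markup over all intervals,

$$W_t(p,f)=\max_{I\ni t}z^I_t(p,f)-p_t.\tag{8}$$

Taking $I=\{t\}$ shows that $W\ge f$. When $p$ is constant, $W$ is the uncentered maximal function of $f$. Write $\psi(a)=a+\max\{a,0\}$.

**Lemma 4.2.** *For every $\mu\in\mathbb R$ and every nonnegative, nonincreasing function $\rho$,*

$$\sum_{t:\ p_t+W_t>\mu}\rho(p_t)\,\psi(p_t+f_t-\mu)\ge0.\tag{9}$$

The proof is given in the Appendix.

For $q>1$, let $C_q$ be the unique positive root of

$$(q-1)C^q-qC^{q-1}-1=0.\tag{10}$$

In particular, $C_2=1+\sqrt2$.

**Theorem 4.1.** *For all $p$ and all $f\ge0$:*

*(i) If $2\le q<\infty$, then $\|W\|_q\le C_q\|f\|_q$.*

*(ii) If $1\le q<2$, then $\|W\|_q\le(1+\sqrt2\,T^{1/q-1/2})\|f\|_q$.*

*(iii) If $1<q<2$, $p\ge0$ and $0<\delta\le1$, then $\|\max\{f,W-\delta p\}\|_q\le K_q\,\delta^{1-2/q}\|f\|_q$, where $K_q$ depends only on $q$.*

**Proof.** (i) Take $\rho(\pi)=(\mu-\pi)^{q-2}$ for $\pi<\mu$, and zero otherwise. This function is nonincreasing because $q\ge2$. Integrating (9) over $\mu$, with $\lambda=\mu-p_t$, gives

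$$\sum_t\int_0^{W_t}\lambda^{q-2}\psi(f_t-\lambda)\,d\lambda\ge0.$$

Since $W\ge f$, evaluating the integrals yields

$$(q-1)\|W\|_q^q\le q\sum_tf_tW_t^{q-1}+\|f\|_q^q.\tag{11}$$

For $f\ne0$, Hölder's inequality shows that the left side of (10) is nonpositive at $\|W\|_q/\|f\|_q$. This ratio is therefore at most $C_q$. For $f=0$, (11) gives $W=0$.

(ii) At $q=2$, (11) is equivalent to $\|W-f\|_2\le\sqrt2\|f\|_2$. For $q<2$, combine this with $\|W-f\|_q\le T^{1/q-1/2}\|W-f\|_2$ and $\|f\|_2\le\|f\|_q$.

(iii) For $\mu>0$, take $\rho(\pi)=\mu^{q-2}$ for $\pi<\mu$, and zero otherwise. Integration gives

$$\sum_t\int_{f_t}^{W_t}(p_t+\lambda)^{q-2}(\lambda-f_t)\,d\lambda\le2\sum_t\int_0^{f_t}(p_t+\lambda)^{q-2}(f_t-\lambda)\,d\lambda\le\frac{2\|f\|_q^q}{q(q-1)}.$$

If $W_t>\max\{2f_t,\delta p_t\}$, then $p_t+\lambda\le2W_t/\delta$ throughout the $t$th integral on the left. That integral is then at least $(\delta/2)^{2-q}W_t^q/8$. For every other $t$, $\max\{f_t,W_t-\delta p_t\}\le2f_t$. Therefore

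$$\|\max\{f,W-\delta p\}\|_q^q\le\Big(2^q+\frac{16\,(2/\delta)^{2-q}}{q(q-1)}\Big)\|f\|_q^q.\qquad∎$$

### 4.2. Construction of the tariff

The price depends on the outcome, so a fixed point is needed. Ironing is discontinuous where two prices cross. This is overcome by averaging over shifted roundings of the price.

**Lemma 4.3.** *Let $1<\alpha\le\infty$, with conjugate exponent $q$. Suppose that for all $p,f\ge0$,*

$$\|\max\{f,\,W(p,f)-\delta p\}\|_q\le R\|f\|_q.\tag{12}$$

*Then $R_\alpha(T,\delta)\le R$.*

**Proof.** Fix a system, a benchmark $x$ and $\tau\in(0,1)$.

*Step 1: A continuous response.* Let $p\ge0$ and congestion prices $f_j\ge0$ be given. For $\theta\in[0,1]$ put $p_t^\theta=\tau\lceil p_t/\tau+\theta\rceil$. This rounding weakly preserves order, and $p_t\le p_t^\theta\le p_t+2\tau$. For $n\in\mathcal N_j$, let $z_n(\theta)=z^{\mathcal T_n}(p^\theta,f_j)$.

Consider the measurable functions $v:[0,1]\to[0,\Gamma_n]^{\mathcal T_n}$ whose mean $\bar v$ lies in $\mathcal U_n$. Over this set, minimize

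$$\Psi_n(v)=\int_0^1\sum_{t\in\mathcal T_n}\big[z_{nt}v_t+b_n(v_t)+\tau v_t^2\big]d\theta-h_n(\|\bar v\|_1).\tag{13}$$

The set is closed and convex in $L^2$, and $\Psi_n$ is continuous and strongly convex on it. So the minimizer $v$ exists, is unique, and depends continuously on $z_n\in L^2$. For all but finitely many $\theta$, the rounding is constant near a given $p$, and projection is continuous in $f_j$. By bounded convergence, the response $\hat u_n(p,f_j)\triangleq\bar v$ is continuous in $(p,f_j)$.

Let $\nu\ge0$ be the multiplier of the constraint $\|\bar v\|_1\le\Gamma_n$, and set $A_n=h_n'(\|\bar v\|_1)-\nu$. Concavity and complementary slackness give (6a) for $\bar v$. The optimality conditions give, almost everywhere,

$$v_t(\theta)=\beta_n(A_n-z_{nt}(\theta)),\qquad\beta_n(a)\triangleq\operatorname*{argmin}_{0\le s\le\Gamma_n}\{b_n(s)+\tau s^2-as\}.\tag{14}$$

The function $\beta_n$ is nondecreasing, so $p_s\le p_t$ implies $\bar v_s\ge\bar v_t$. Also, $z_{nt}\ge p_t$ implies $\bar v_t\le\beta_n(A_n-p_t)$. Since $b_n'(\beta_n(a))<a$ whenever $\beta_n(a)>0$, the response satisfies (6b).

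*Step 2: Cost of the response.* By (14), $v(\theta)$ is constant on the blocks of $z_n(\theta)$. Lemma 4.1 gives

$$\langle z_n(\theta),v(\theta)\rangle=\langle p^\theta+f_j,v(\theta)\rangle\ge\langle p+f_j,v(\theta)\rangle.$$

By Jensen's inequality, $\Psi_n(v)\ge\langle p+f_j,\hat u_n\rangle+G_n(\hat u_n)$. Now define

$$\overline W_j=\int_0^1\max\{f_j,\,W(p^\theta,f_j)-\delta p^\theta\}\,d\theta.$$

Then $\overline W_j\ge f_j$, and $\|\overline W_j\|_q\le R\|f_j\|_q$ by (12). By (A3) and (8), the mean of $z_n$ is at most $(1+\delta)(p+2\tau)+\overline W_j$ on $\mathcal T_n$. Comparing $v$ with the constant function $x_n$ in (13) therefore yields

$$\langle p+f_j,\hat u_n\rangle+G_n(\hat u_n)\le\langle(1+\delta)p+\overline W_j,x_n\rangle+G_n(x_n)+k_n\tau,\tag{15}$$

where $k_n=2(1+\delta)\Gamma_n+\Gamma_n^2$.

*Step 3: The fixed point.* Let $P_j$ be the Euclidean projection onto the ball $\mathcal B_j=\{\ell:\|\ell\|_\alpha\le R\|\ell_j(x)\|_\alpha\}$. Set

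$$f_j(u)=\tau^{-1}\big(\ell_j(u)-P_j\ell_j(u)\big).$$

This map is continuous. It is nonnegative because projection onto $\mathcal B_j$ cannot increase any coordinate of a nonnegative vector. Brouwer's theorem gives $u\in\mathcal U$ with $u_n=\hat u_n(p(u),f_j(u))$ for all $j$ and $n\in\mathcal N_j$. By Step 1 and Lemma 3.2, $u$ is a limit of outcomes.

Sum (15) over $n$ at this point, and add the inequalities $\langle f_j,e_j\rangle\le\langle\overline W_j,e_j\rangle$. Convexity of $c$ bounds the difference in generation cost by $\sum_n\langle p(u),u_n-x_n\rangle$. Hence

$$J(u)-J(x)\le\delta\sum_n\langle p(u),x_n\rangle+\sum_j\big[\langle\overline W_j,\ell_j(x)\rangle-\langle f_j,\ell_j(u)\rangle\big]+\tau\sum_nk_n.$$

Since $f_j$ is an outward normal to $\mathcal B_j$ at $P_j\ell_j(u)$,

$$\langle\overline W_j,\ell_j(x)\rangle\le R\|f_j\|_q\|\ell_j(x)\|_\alpha=\max_{\ell\in\mathcal B_j}\langle f_j,\ell\rangle=\langle f_j,P_j\ell_j(u)\rangle.$$

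It follows that

$$J(u)-J(x)+\frac1\tau\sum_j\operatorname{dist}(\ell_j(u),\mathcal B_j)^2\le\delta\sum_n\langle p(u),x_n\rangle+\tau\sum_nk_n.$$

Both $J$ and $p(\cdot)$ are bounded on $\mathcal U$, so the distances are $O(\sqrt\tau)$. For small $\tau$, $u$ satisfies (4) with $\varepsilon/2$ in place of $\varepsilon$. Any sufficiently close outcome then satisfies (4). ∎

## 5. Worst-case populations

### 5.1. A lower bound

**Lemma 5.1.** *Let $p>0$ and $0\ne f\ge0$. Let $w$ and $\xi$ be positive on a nonempty set $S\subset\mathcal T$ and zero elsewhere. Suppose that each $n\in S$ lies in an interval $I_n$ on which the entries of $p$ are distinct, and that*

$$\sum_{s\in I_n,\ p_s\le\pi}(p_s+f_s-p_n-w_n)\ge0\quad\text{for all }\pi.\tag{16}$$

*Then there are a system with one feeder and a benchmark $x$ with $\ell(x)=\xi$ such that every outcome $u$ satisfies*

$$J(u)-J(x)\ge\langle w,\xi\rangle-\langle f,\ell(u)\rangle.\tag{17}$$

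*Moreover,*

$$R_\alpha(T,\delta)\ge\frac{\langle w-2\delta p,\xi\rangle}{\|f\|_q\|\xi\|_\alpha}.\tag{18}$$

**Proof.** Take one PEV for each $n\in S$, and no local base load. With $\mu_n=p_n+w_n$, let

$$\mathcal T_n=I_n,\qquad\Gamma_n=2\xi_n,\qquad b_n=0,\qquad h_n(\omega)=-\frac{\mu_n}{2\xi_n}(\omega-\Gamma_n)^2.$$

In the benchmark, PEV $n$ draws $\xi_n$ in period $n$ and nothing otherwise, so $h_n'(\|x_n\|_1)=\mu_n$. Let $c(y)=\kappa y^2/2$ and $d=p/\kappa-\xi$, so that $p(x)=p$. Choose $\kappa$ so small that $d\ge0$ and, for every $u\in\mathcal U$, the price $p(u)$ is at most $2p$ and is ordered like $p$ on each $I_n$.

Let $u$ be an outcome. By Lemma 3.1, $u_n$ is a nonnegative combination of indicators of the sets in (16). Thus $\langle p+f-\mu_n\mathbf 1,u_n\rangle\ge0$. Convexity of $J$ gives

$$J(u)-J(x)\ge\sum_n\langle p-\mu_n\mathbf 1,u_n-x_n\rangle\ge\langle w,\xi\rangle-\langle f,\ell(u)\rangle.$$

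If (4) holds, then $\langle w-2\delta p,\xi\rangle-\varepsilon\le\|f\|_q(R\|\xi\|_\alpha+\varepsilon)$. Letting $\varepsilon\to0$ proves (18). ∎

The two examples below use $2m+1\le T$ periods, labeled $-m,\dots,m$ with $m\ge1$. Any remaining periods have $f_t=0$ and an arbitrary positive price.

### 5.2. Nearly flat prices

Let $1<q<\infty$ and $f_t=(1+|t|)^{-1/q}$. Choose distinct prices in $(1,1+\sigma)$ that increase with $|t|$, where $\sigma$ is small. Put $\vartheta=C_q^{-q}<1$. For $n\ge0$ let $I_n=\{-\lfloor\vartheta n\rfloor,\dots,n\}$, and reflect this for $n<0$. Let $a_n$ be the mean of $f$ over $I_n$, and take $S=\{-m,\dots,m\}$ and $w_n=a_n-\sigma$.

Cheaper periods have larger $f$. The mean of $f$ over any nonempty set in (16) is therefore at least $a_n$, and (16) holds. Taking $\xi=w^{q-1}$ in (18) and letting $\sigma\to0$ gives $R_\alpha(T)\ge\|a\|_q/\|f\|_q$.

Comparison of sums with integrals shows that, as $|n|\to\infty$,

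$$\frac{a_n}{f_n}\to\frac q{q-1}\cdot\frac{1+\vartheta^{1-1/q}}{1+\vartheta}=\frac q{q-1}\cdot\frac{C_q^q+C_q}{C_q^q+1}=C_q,$$

where the last equality is (10). The series $\sum_tf_t^q$ diverges, so

$$\|a\|_q/\|f\|_q\to C_q\quad\text{as }m\to\infty.\tag{19}$$

### 5.3. One cheap period

Let $p_0=1$ and $p_t=\sqrt m+2-\sqrt{|t|}$ for $t\ne0$. Let $f_0=\sqrt m+3$, and $f_t=0$ otherwise. For $0<|n|\le m$, let $I_n$ run from $0$ to $n$, and take $w_n=\xi_n=1$.

For $n>0$, the inequality $\sqrt n-\sqrt s\ge(n-s)/(2\sqrt n)$ gives

$$\sum_{s\in I_n}(p_n+1-p_s)_+\le p_n+\sum_{k\ge0}\Big(1-\frac k{2\sqrt n}\Big)_+\le p_n+1+\sqrt n=f_0.$$

The case $n<0$ is symmetric. Every nonempty set in (16) contains period $0$, so (16) holds. Since $p_n\le2\sqrt m$, (18) gives

$$R_\alpha(T,\delta)\ge\frac{2m\,(1-4\delta\sqrt m)}{(\sqrt m+3)(2m)^{1/\alpha}}.\tag{20}$$

The benchmark serves each PEV in a period of its own. No demand charge can reproduce this, because a PEV always draws at least as much in period $0$ as in any other. It can dilute its draw there only by using more expensive periods as well.

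### 5.4. The worst-case growth factor

**Theorem 5.1.** *Assume (A1)–(A3), with disjoint feeders and tariffs as in Section 2.2.*

*(i) If $1<\alpha\le2$ and $q=\alpha/(\alpha-1)$, then $R_\alpha(T)\le C_q$ for every $T$, and $R_\alpha(T)\to C_q$ as $T\to\infty$.*

*(ii) If $2<\alpha\le\infty$, then*

$$(\sqrt{2T}-8)\,T^{-1/\alpha}\ \le\ R_\alpha(T)\ \le\ 1+\sqrt{2T}\;T^{-1/\alpha}.$$

*(iii) If $2<\alpha<\infty$ and $0<\delta\le1$, then $R_\alpha(T,\delta)$ lies between two positive multiples of $\min\{T,\delta^{-2}\}^{1/2-1/\alpha}$. The multiples depend only on $\alpha$.*

**Proof.** The upper bounds follow from Lemma 4.3 and Theorem 4.1, using $1/q-1/2=1/2-1/\alpha$ and $R_\alpha(T,\delta)\le R_\alpha(T)$. The limit in (i) follows from (19).

The lower bound in (ii) is trivial for $T\le32$. Otherwise, take $\delta=0$ and $m=\lfloor(T-1)/2\rfloor$ in (20). Then $2m\le T$ and $2m/(\sqrt m+3)\ge2\sqrt m-6\ge\sqrt{2T}-8$.

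For (iii), take $m=\min\{\lfloor(T-1)/2\rfloor,\lfloor\delta^{-2}/64\rfloor\}$. If $m\ge1$, then $m\ge\min\{T,\delta^{-2}\}/128$, and (20) is at least $m^{1/2-1/\alpha}/8$. If $m=0$, then $\min\{T,\delta^{-2}\}<64$, and $R_\alpha(T,\delta)\ge1$ suffices. ∎

**Corollary 5.1 (Cost including losses).** *Under the same assumptions, let $D(u)=\sum_jr_j\|\ell_j(u)\|_2^2$ with $r_j\ge0$. Then*

$$\inf_\gamma\big\{J(u^\gamma)+D(u^\gamma)\big\}\le\min_{x\in\mathcal U}\big\{J(x)+(3+2\sqrt2)D(x)\big\}.$$

*No smaller constant is valid for all systems and horizons.*

**Proof.** The inequality follows from Theorem 5.1(i) with $\alpha=2$, applied to the minimizing $x$.

For sharpness, use Section 5.2 with $q=2$, $\xi=w$ and $r=\|f\|_2^2/(2\|w\|_2^2)$. By (17), every outcome satisfies

$$J(u)+D(u)\ge J(x)+\|w\|_2^2-\frac{\|f\|_2^2}{4r}=J(x)+\frac{\|w\|_2^2}{2}.$$

Since $D(x)=\|f\|_2^2/2$, any valid constant is at least $\|w\|_2^2/\|f\|_2^2$. By (19), this ratio approaches $C_2^2=3+2\sqrt2$ as $\sigma\to0$ and then $m\to\infty$. ∎

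**Remarks:**

(i) The upper bounds do not depend on the number of PEVs or feeders, or on the cost functions. For a day of 96 quarter-hours, the growth factor for root-mean-square load is below 2.42. For peak load, Theorem 5.1(ii) and (20) with $m=47$ place it between 9.5 and 14.9.

(ii) The lower bounds use only that a PEV draws no less in a strictly cheaper period. By swapping two entries, this holds for an optimal response under any charge that is invariant under permuting $\mathcal T_n$. Charges on individual peak power, capacity subscriptions and individual power caps therefore cannot improve on these bounds.

(iii) Assumption (A3) cannot be dropped. The proof of Lemma 5.1 applies to arbitrary sets $I_n$. Take $I_n=\{0,n\}$, $p_0=1$, $p_n=1+\sigma$, $w_n=(1-\sigma)/2$ and $\xi_n=1$ for $n=1,\dots,T-1$, with $f$ the indicator of period $0$. Letting $\sigma\to0$ shows that two connections per PEV force a factor of at least $\sqrt{T-1}/2$ for $\alpha=2$.

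(iv) The upper bounds are existence results. The tariffs use full information, and they are not shown to meet the sufficient condition of Ma et al. (2016) for convergence of the price iteration. When $b_n$ is affine, $\gamma_n$ is convex. In general only $b_n+\gamma_n$ is guaranteed to be convex.

## 6. Conclusions

The worst-case performance of optimally designed, time-invariant demand charges has been determined for PEVs with contiguous connection intervals on disjoint feeders. With an arbitrarily small rise in the other costs, such charges hold resistive losses within a factor $3+2\sqrt2$ of any benchmark, and that factor is sharp. They give no horizon-independent protection under any higher norm of feeder load. In particular, transformer capacity may need to be about $\sqrt{2T}$ times that required under congestion pricing. The corresponding factors for nested feeders in a radial network, and for a single tariff shared by all vehicles, are not determined here.

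## Appendix. Proof of Lemma 4.2

Fix $\mu$ and write $a_t=p_t+f_t-\mu$. Call an interval $I$ *active* if $E_I=\{t\in I:z^I_t>\mu\}$ is nonempty. For such an interval let $\pi(I)=\min_{t\in E_I}p_t$. Since $z^I$ is ordered like $p$, we have $E_I=\{t\in I:p_t\ge\pi(I)\}$. This set is a union of blocks whose values exceed $\mu$. Summing (7) over those blocks gives

$$\sum_{t\in I,\ \pi(I)\le p_t\le\pi}a_t\ge0\quad\text{for every }\pi.\tag{21}$$

### A.1. Constructing the covers

Let $\pi_1<\dots<\pi_r$ be the distinct prices, and let $\mathcal S_0=\emptyset$. For $i=1,\dots,r$, form the family

$$\mathcal S_{i-1}\cup\{I\text{ active}:\pi(I)=\pi_i\},$$

and let $\mathcal S_i$ be an inclusion-minimal subfamily with the same union. These families have three properties.

(a) By induction, the union of $\mathcal S_i$ equals the union of all active intervals with $\pi(I)\le\pi_i$.

(b) No period lies in three members of $\mathcal S_i$. Among three intervals with a common point, one is contained in the union of the other two, which would contradict minimality.

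(c) An interval can enter only at the step where $\pi_i=\pi(I)$, and it never returns once removed. The steps at which it is present therefore form a possibly empty run beginning at that step.

### A.2. Verifying (9)

For a period $t$ with $p_t=\pi_i$, let $k_t$ count the members of $\mathcal S_i$ that contain $t$. By (a), $k_t\ge1$ exactly when $t\in E_I$ for some $I$, that is, when $p_t+W_t>\mu$. By (b), $k_t\le2$.

For any $\pi$,

$$\sum_{t:\ p_t\le\pi}k_ta_t=\sum_{I\text{ active}}\ \sum_{i:\ I\in\mathcal S_i,\ \pi_i\le\pi}\ \sum_{t\in I,\ p_t=\pi_i}a_t.$$

By (c), the contribution of each $I$ is either empty or a sum of the form (21). The total is therefore nonnegative.

On the finite set of prices, $\rho$ is a nonnegative combination of indicators of the sets $(-\infty,\pi]$. Hence $\sum_t\rho(p_t)k_ta_t\ge0$. Finally, $k_ta_t\le\psi(a_t)$ whenever $k_t\in\{1,2\}$, which gives (9). ∎
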